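# The Price of Label Uncertainty in Intrinsic Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Evans proposed tightening concentration-based limits on adversarial robustness by requiring the error region to have high label uncertainty. We ask how much this requirement raises the smallest achievable adversarial risk, and answer the question asymptotically for Gaussian mixtures with any number of classes. At small risk $\alpha$, and in any norm, the constraint multiplies the effective perturbation budget by an explicit factor that does not depend on the uncertainty threshold. For spherical classes the factor is at most $\sqrt2$ under $\ell_\infty$ and exactly $1$ under $\ell_2$. Under $\ell_2$ the remaining relative price vanishes like $1/\sqrt{\log(1/\alpha)}$, and we identify its coefficient through a constrained log-Sobolev deficit. At fixed risk in high dimension, we solve the problem in closed form for dense signals under $\ell_p$, $p>2$. There the answer depends on the labels only through the histogram of their uncertainty.

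## 1 Introduction

A classifier's adversarial risk is the measure of the expansion of its error region, so concentration of measure limits the robustness of every imperfect classifier (Gilmer et al., 2018; Mahloujifar et al., 2019). Zhang and Evans (2022) objected that this limit ignores labels. For a mixture of two Gaussians, they proved that the optimal error region is a halfspace far out in one tail, where a trained classifier would hardly make mistakes. They therefore required the error region to have average label uncertainty at least $\gamma$, and found that this lowers empirical robustness estimates on CIFAR-10.

Their analysis does not return to the Gaussian example once the constraint is in place. We know of no later work that determines the constrained optimum there. The constraint excludes the tail halfspace. What replaces it, and how much more does the replacement cost?

**Contributions.** We determine the constrained concentration function of a Gaussian mixture at small risk, up to constant factors, in every norm (Section 3). It is governed by the directions in which two classes tie, and nearly optimal error regions still escape to infinity. Our main result computes the exact leading price of the constraint under $\ell_2$ (Section 4). Its proof converts any nearly optimal error region into a probability density that retains the region's label uncertainty and has a correspondingly small log-Sobolev deficit. Finally, we give a bound valid for arbitrary inputs and labels, and show that high-dimensional mixtures with dense signals attain it (Section 5).

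**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the perturbation norm and $\|\cdot\|_*$ for its dual. The budget $\epsilon>0$ is fixed, and $E_\epsilon=E+\{v:\|v\|\le\epsilon\}$. With $\Phi$ the standard normal distribution function, let
$$t=-\Phi^{-1}(\alpha)\sim\sqrt{2\log(1/\alpha)},\qquad R_r(a)=\Phi(\Phi^{-1}(a)+r).$$
As $\alpha\to0$, the constants $c,C$ and those in $O(\cdot)$ and $\asymp$ may depend on the mixture (including its dimension), the norm, $\epsilon$ and $\gamma$. They do not depend on $\alpha$ or on the error region.

## 2 Preliminaries

**Label Uncertainty.** Given an input distribution $\mu$, a concept $c(\cdot)$ and soft labels $\eta(\cdot)$, Zhang and Evans (2022) define
$$u(x)=1-\eta_{c(x)}(x)+\max_{j\ne c(x)}\eta_j(x)\in[0,2],\qquad \mathrm{LU}(E)=\frac1{\mu(E)}\int_Eu\,d\mu .$$

**Definition 2.1 (Constrained Concentration).** A Borel set $E$ is *feasible* if $\mu(E)\ge\alpha$ and $\mathrm{LU}(E)\ge\gamma$. We write $h_\gamma(\alpha)$ for the infimum of $\mu(E_\epsilon)$ over feasible sets.

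Zhang and Evans show that $1-h_\gamma(\alpha)$ is the intrinsic robustness of the classifiers with feasible error regions. The standard concentration function is $h_0$. We call $h_\gamma/h_0$ the *price* of label uncertainty.

**Gaussian Mixture Model.** Let $\mu=\sum_{i=1}^K\pi_i\mathcal N(\theta_i,\Sigma)$ on $\mathbb R^n$, with $n,K\ge2$, distinct means, positive weights and $\Sigma\succ0$. Let $\rho$ be its density, $\eta$ the posterior class probabilities and $c(\cdot)$ the Bayes classifier. If $\eta_{(1)}\ge\eta_{(2)}$ are the two largest posteriors, then $u=1-\eta_{(1)}+\eta_{(2)}\le1$ and
$$2\eta_{(2)}\le u\le2(1-\eta_{(1)}).\tag{1}$$
The example of Zhang and Evans has two equally weighted spherical classes.

## 3 Label Uncertainty Rescales the Perturbation Budget

Far from the means, labels remain uncertain only near the *tie cone*
$$\mathcal T=\{\omega\ne0:\ \max_i\omega^\top\theta_i\text{ is attained by at least two classes}\}.$$
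Define
$$\kappa(\omega)=\frac{\|\omega\|_*}{\sqrt{\omega^\top\Sigma\omega}},\qquad \kappa_0=\min_{\omega\neq0}\kappa(\omega),\qquad \kappa_1=\min_{\omega\in\mathcal T}\kappa(\omega).$$
Theorem 3.1, proven in Appendix C.1, shows that the constraint replaces $\kappa_0$ by $\kappa_1$, whatever the threshold.

**Theorem 3.1.** *For every norm and every $\gamma\in(0,1)$, as $\alpha\to0$,*
$$h_0(\alpha)\asymp\Phi(-t+\kappa_0\epsilon),\qquad h_\gamma(\alpha)\asymp\Phi(-t+\kappa_1\epsilon).$$
*Hence the price is of order $e^{(\kappa_1-\kappa_0)\epsilon t}$. Every feasible set whose expansion is within a constant factor of optimal lies in $\{x:|\Sigma^{-1/2}x|\ge t-O(1)\}$.*

Every plane through the origin meets the tie cone. This gives bounds that are independent of the dimension and the number of classes.

**Corollary 3.2.**

*(a) Under $\ell_2$, $\kappa_1/\kappa_0\le\sigma_1/\sigma_2$, where $\sigma_1^2\ge\sigma_2^2$ are the two largest eigenvalues of $\Sigma$. Equality holds if $K=2$ and $\theta_1-\theta_2$ is a top eigenvector.*

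*(b) Under $\ell_p$ with $2\le p\le\infty$ and $\Sigma=\sigma^2I$, $\kappa_1/\kappa_0\le2^{1/2-1/p}$. Equality holds for $p=\infty$ if $K=2$ and all coordinates of $\theta_1-\theta_2$ have the same magnitude.*

**Remark 3.3.** The constraint does not remove the behavior that motivated it. A nearly optimal classifier still agrees with the concept on a ball of diverging radius and errs only in the tail. Compare this with an affine classifier for two classes whose hyperplane differs from the Bayes hyperplane. Its errors accumulate at every point of the Bayes hyperplane, so its adversarial risk is at least the measure of the $\epsilon$-slab around that hyperplane. This is a positive constant, whereas $h_\gamma(\alpha)\to0$.

## 4 The Euclidean Price is a Log-Sobolev Deficit

In this section the norm is $\ell_2$ and $\Sigma=I$; covariance $\sigma^2I$ follows by rescaling. Theorem 3.1 then says only that the price is bounded. Its precise value involves the following quantity.

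**Definition 4.1 (Constrained Deficit).** For a probability density $f$ with respect to $\mu$, with $\sqrt f$ in the Sobolev space $H^1(\mu)$, let
$$\delta(f)=2\int|\nabla\sqrt f|^2\,d\mu-\int f\log f\,d\mu .$$
For $\gamma<1$, let $\Delta(\gamma)=\inf\{\delta(f):\int fu\,d\mu\ge\gamma\}$.

Thus $\delta$ is half the relative Fisher information minus the relative entropy. For a single Gaussian it is the deficit in the log-Sobolev inequality. For a mixture it can be negative, but $\Delta$ is finite and continuous (Lemma C.1). Theorem 4.2 is proven in Appendices C.2 and C.3.

**Theorem 4.2.** *Suppose the means lie in an affine hyperplane, as they always do when $K\le n$. For every $\gamma\in[0,1)$, as $\alpha\to0$,*
$$h_\gamma(\alpha)=\Phi(-t+\epsilon)\Big(1+\frac{\epsilon\Delta(\gamma)+o(1)}{t}\Big).$$
*Consequently,*
$$\frac{h_\gamma(\alpha)}{h_0(\alpha)}=1+\frac{\epsilon\,(\Delta(\gamma)-\Delta(0))+o(1)}{\sqrt{2\log(1/\alpha)}} .$$
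*Without the hyperplane assumption, the first formula remains a lower bound and the price is $1+O(1/t)$.*

For balanced classes the coefficient is strictly positive, so this rate is exact. Write $\operatorname{ent}(a)=-a\log a-(1-a)\log(1-a)$. The next result is proven in Appendix C.4.

**Proposition 4.3.** *If all $\pi_i=1/K$, then $\Delta(0)=-\log K$ and $\Delta(\gamma)-\Delta(0)\ge\operatorname{ent}(\gamma/2)$ for $\gamma\in(0,1)$. The ratio of the two sides of this inequality tends to $1$ as $\gamma\to0$.*

**Remark 4.4.** The sets that attain Theorem 4.2 are slightly bent halfspaces,
$$\{(y,z):z\ge s-s^{-1}\log f(y)\},\qquad s\approx t,$$
where $z$ is a coordinate that carries no label information. Moving the boundary by $O(1/t)$ reweights the errors by the arbitrary factor $f(y)$. The boundary also has slope $O(1/t)$, so the expansion barely changes. An almost flat region can therefore reach any label uncertainty below the maximum.

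## 5 In High Dimension, Label Uncertainty Rescales the Risk

We now keep $\alpha$ fixed. Suppose an input distribution has many nearly uncorrelated sets with small expansion. No labeling can be correlated with all of them, which limits what any labeling can cost. Both results of this section are proven in Appendix C.5.

**Proposition 5.1.** *In any metric probability space, let $H_1,\dots,H_L$ be Borel sets and $b\in(0,1)$. Let $\Lambda$ be the largest eigenvalue of the Gram matrix of the functions $\mathbf 1_{H_j}-b$ in $L^2(\mu)$, and put $\zeta=\sqrt{5\Lambda/L}$. For any labeling, any $\gamma\in[0,2]$, and any set $U$ with $\beta=\mu(U)>\zeta/b$ and $\mathrm{LU}(U)\ge\gamma+\zeta/(b\beta)$,*
$$h_\gamma(b\beta-\zeta)\le\max_j\mu((H_j)_\epsilon).$$

Fix a mixture $\nu=\sum_i\pi_i\mathcal N(\theta_i,I_k)$ on $\mathbb R^k$, $k\ge1$. Embed it as $\mu=\sum_i\pi_i\mathcal N(\mathbf O_n\theta_i,I_n)$, where $\mathbf O_n:\mathbb R^k\to\mathbb R^n$ is a linear isometry. We call the signal *dense* for $\ell_p$ if $\|\mathbf O_n\|_{2\to p}\to0$. For example, two classes with means $\pm(1,\dots,1)/\sqrt n$ are dense for every $p>2$. Let
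$$\beta_\gamma=\max\{\nu(U):\mathrm{LU}(U)\ge\gamma\}.$$
This number depends only on the distribution of $u$.

**Theorem 5.2.** *Let $2<p\le\infty$, $\gamma\in[0,1)$ and $0<\alpha<\beta_\gamma$. For a dense signal under $\ell_p$ perturbations,*
$$\lim_{n\to\infty}h_\gamma(\alpha)=\Phi\big(\Phi^{-1}(\alpha/\beta_\gamma)+\epsilon\big).$$
*For any other labelings of the same inputs with the same distribution of $u$, the limit superior is at most this value.*

**Remark 5.3.** In this regime the constraint can lower intrinsic robustness substantially, but its whole effect is to evaluate the label-free limit at risk $\alpha/\beta_\gamma$. A lower estimate therefore need not reveal anything about the shape of the class boundaries. The order of limits also matters. For the two-class example above under $\ell_\infty$, the budget is multiplied by $\sqrt2$ if $\alpha\to0$ first, and by $1$ if $n\to\infty$ first.

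## 6 Conclusion

On Gaussian mixtures, the label uncertainty constraint steers the optimal error region toward a tie between classes but leaves it in the tail. In the Euclidean example that motivated the constraint, its price tends to one. These results are asymptotic: convergence in $\alpha$ is slow, and we have not found exact minimizers at fixed risk and dimension. We ran no experiments, and nothing here contradicts the CIFAR-10 measurements of Zhang and Evans. Theorem 5.2 does suggest a control for them, which is to repeat the estimation after permuting the uncertainty scores among the images.

## References

- M. Barchiesi and V. Julin. Symmetry of minimizers of a Gaussian isoperimetric problem. arXiv:1805.03161, 2018.
- A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- S. Bobkov. A functional form of the isoperimetric inequality for the Gaussian measure. J. Funct. Anal. 135, 1996.
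- C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math. 30, 1975.
- J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.
- L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math. 97, 1975.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 1952.
- M. Ledoux. Concentration of measure and logarithmic Sobolev inequalities. Séminaire de Probabilités XXXIII, 1999.
- L. Liehr. Cheeger's isoperimetric problem for Gaussian mixtures. arXiv:2602.14724, 2026.
- S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning. AAAI, 2019.
- J. Prescott, X. Zhang and D. Evans. Improved estimation of concentration under $\ell_p$-norm distance metrics using half spaces. ICLR, 2021.
- V. Sudakov and B. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. J. Soviet Math. 9, 1978.
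- L. Yu. Sharp small-volume isoperimetry from log-Sobolev inequalities. arXiv:2609.23537, 2026.
- R. Zhang and J. Sun. Certified robust accuracy of neural networks are bounded due to Bayes errors. arXiv:2405.11547, 2024.
- X. Zhang and D. Evans. Understanding intrinsic robustness using label uncertainty. ICLR, 2022. arXiv:2107.03250.

## A Related Work

### A.1 Limits on Adversarial Robustness

The constrained problem is due to Zhang and Evans (2022), who also solve the case $\gamma=0$ exactly for two balanced spherical Gaussians under $\ell_2$. Prescott et al. (2021) treat a single Gaussian under $\ell_p$, without labels. Bhagoji et al. (2019) and Zhang and Sun (2024) obtain label-dependent limits from optimal transport and from Bayes error. Their risks compare predictions with the label of the unperturbed input, so they do not determine $h_\gamma$.

### A.2 Isoperimetry and Log-Sobolev Inequalities

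Beckner observed that Gross's inequality is a small-mass limit of the functional isoperimetric inequality of Bobkov (1996); see Ledoux (1999). Our upper bound in Theorem 4.2 adapts that limit, and Bobkov's use of subgraph sets, to a fixed expansion radius. The new part is the matching lower bound over all feasible sets. It uses an exponential tilt, as in Herbst's argument. Yu (2026) uses a tilt by the distance to a set to identify the leading small-volume isoperimetric constant of product spaces with nonnegative curvature. Our problem requires the next-order term, and a tilt that preserves the constraint.

The closest constrained result is that of Barchiesi and Julin (2018). They show that requiring a small set to be symmetric raises its least Gaussian perimeter by a factor $1+(\log2+o(1))/t^2$. They also obtain exact minimizers, with thresholds independent of the dimension, which we do not. For two-component mixtures without constraints, Liehr (2026) determines the Cheeger sets.

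## B Standard Facts

**Gaussian tails.** As $s\to\infty$, $\lambda(s):=\Phi'(s)/\Phi(-s)=s+1/s+O(s^{-3})$. Integrating gives, uniformly for bounded $b$,
$$\log\frac{\Phi(-s+b)}{\Phi(-s)}=sb-\frac{b^2}2+O(|b|/s).\tag{2}$$
For $r\ge0$ the function $R_r$ is concave, since its derivative $e^{-r\Phi^{-1}(a)-r^2/2}$ is nonincreasing.

**Gaussian isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1978). If a set has standard Gaussian measure $a$, its Euclidean $r$-expansion has measure at least $R_r(a)$.

**Log-Sobolev inequality** (Gross, 1975). Under $\mathcal N(\theta,I)$, every $g\ge0$ with $\sqrt g\in H^1$ satisfies $\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg\le2\,\mathbb E|\nabla\sqrt g|^2$. Equality holds if $\log g$ is affine.

**Hoffman's bound** (Hoffman, 1952). For each matrix $B$ there is $C$ such that $\operatorname{dist}(x,\{\omega:B\omega\le0\})\le C|(Bx)_+|$ for all $x$.

**The range of $u$.** For a mixture in any dimension at least one, $u$ is continuous with range $(0,1]$. Indeed, along a generic line $u$ tends to zero at both ends, and the two ends belong to different Bayes classes. Two classes therefore tie somewhere on the line, and there $u=1$.

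## C Proofs of Main Results

### C.1 Proof of Theorem 3.1 and Corollary 3.2

The theorem is invariant under linear changes of variables, so assume $\Sigma=I$.

**Upper bound.** Take a unit vector $\omega\in\mathcal T$ with $\|\omega\|_*=\kappa_1$, and write $x=y+z\omega$ with $y\in\omega^\perp$. Let $J$ be the set of classes attaining $M=\max_i\omega^\top\theta_i$. The projections of these classes to $\omega^\perp$, with renormalized weights, form a mixture $\mu_J$ with at least two distinct means. Let $u_J$ be its label uncertainty. Then $u(y+z\omega)\to u_J(y)$ as $z\to\infty$.

Since $\max u_J=1$, there is a smooth compactly supported $\psi$ with $\int e^\psi(u_J-\gamma)\,d\mu_J>0$. Define
$$B_s=\{y+z\omega:\ z+\psi(y)/s\ge s\}.\tag{3}$$
Conditionally on the class $i$ and on $y$, this set has probability $v_i(y)=\Phi(-s+\omega^\top\theta_i+\psi(y)/s)$. By (2), $v_i/\Phi(-s+M)$ converges boundedly to $e^\psi\mathbf 1_{i\in J}$. Hence $\mu(B_s)\asymp\Phi(-s+M)$ and
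$$\mathrm{LU}(B_s)\to\frac{\int e^\psi u_J\,d\mu_J}{\int e^\psi\,d\mu_J}>\gamma.\tag{4}$$
For small $\alpha$ we can thus choose $s=t+O(1)$ with $\mu(B_s)=\alpha$, and $B_s$ is feasible.

A perturbation changes $z+\psi(y)/s$ by at most $\epsilon_s=\epsilon\sup_y\|\omega+\nabla\psi(y)/s\|_*$. So $(B_s)_\epsilon$ has conditional probability at most $R_{\epsilon_s}(v_i(y))$. By concavity,
$$h_\gamma(\alpha)\le\Phi(-t+\epsilon_s).\tag{5}$$
Since $\epsilon_s=\kappa_1\epsilon+O(1/t)$, (2) gives the upper bound. For the Euclidean norm, orthogonality gives the sharper estimate $\epsilon_s=\epsilon+O(t^{-2})$. For $\gamma=0$, use a halfspace whose normal attains $\kappa_0$.

**Lower bound.** Let $E$ be feasible with $\mu(E_\epsilon)=O(\alpha e^{\kappa_1\epsilon t})$; other sets need not be considered. For $x\in E$, the set $E_\epsilon$ contains a Euclidean ball of fixed radius around $x$, of measure at least $ce^{-(|x|+C)^2/2}$. Since $\alpha\le e^{-t^2/2}$, we get $|x|\ge t-O(1)$. This proves the last claim of the theorem.

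Let $E'=E\cap\{u\ge\gamma/2\}$. Since $u\le1$, we have $\mu(E')\ge\gamma\alpha/2$. At $x\in E'$, (1) shows that the two leading classes $i,j$ have posteriors at least $\gamma/(4K)$. Therefore
$$(\theta_l-\theta_i)^\top x\le C\quad\text{and}\quad(\theta_l-\theta_j)^\top x\le C\qquad\text{for all }l .$$
With right-hand sides zero, these inequalities define a subset of $\mathcal T\cup\{0\}$. By Hoffman's bound, $x$ is within bounded distance of that set. Hence $\|x\|_*\ge\kappa_1t-C$ on $E'$.

Tile $\mathbb R^n$ by unit cubes. For each cube $Q$ meeting $E'$, choose $x_Q\in Q\cap E'$ and a vector $v_Q$ with $\|v_Q\|=\epsilon$ and $v_Q^\top x_Q=\epsilon\|x_Q\|_*$. Since $\nabla\log\rho(x)=-x+O(1)$,
$$\rho(x-v_Q)\ge c\,e^{\kappa_1\epsilon t}\rho(x)\qquad(x\in Q).$$
The sets $(E'\cap Q)-v_Q$ lie in $E_\epsilon$. They have bounded overlap because the shifts are bounded. Summing over cubes gives $\mu(E_\epsilon)\ge c\,\alpha e^{\kappa_1\epsilon t}$, which is the lower bound by (2). For $\gamma=0$, take $E'=E$ and use $\|x\|_*\ge\kappa_0|x|$. ∎

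**Proof of Corollary 3.2.** Suppose a two-dimensional subspace missed $\mathcal T$. On its unit circle the maximizer of $\omega^\top\theta_i$ would be unique and locally constant, hence constant. But one class cannot be the unique maximizer at both $\omega$ and $-\omega$. So every such subspace meets $\mathcal T$.

For (a), $\kappa_0=1/\sigma_1$, and $\kappa\le1/\sigma_2$ on the span of the top two eigenvectors. In the stated equality case, $\mathcal T$ is orthogonal to a top eigenvector, so $\kappa\ge1/\sigma_2$ on it.

For (b), $\kappa_0=1/\sigma$, and $\kappa\le2^{1/2-1/p}/\sigma$ on a coordinate plane. In the equality case we may flip signs so that $\mathcal T=\{\omega\neq0:\sum_j\omega_j=0\}$. The positive and negative parts of such an $\omega$ each have $\ell_1$ norm $\|\omega\|_1/2$, so $|\omega|\le\|\omega\|_1/\sqrt2$. ∎

### C.2 Proof of Theorem 4.2: Upper Bound

**Lemma C.1.** *With $w_i=\int f\eta_i\,d\mu$, we have $\delta(f)\ge-\sum_iw_i\log(w_i/\pi_i)$, with equality if $\log f$ is affine. The function $\Delta$ is finite, nondecreasing and continuous on $(-\infty,1)$.*

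*Proof.* The mean of $f$ under component $i$ is $w_i/\pi_i$. Applying Gross's inequality to each component and averaging gives the first claim. In particular $\Delta\ge\log\min_i\pi_i$. The normalized square of a smooth bump supported in $\{u>\gamma\}$ shows that $\Delta(\gamma)<\infty$. Monotonicity is immediate.

Fisher information is convex, and $(a+b)\log(a+b)\ge a\log a+b\log b$ for $a,b\geq0$. Mixing two densities therefore gives, for $\gamma<\gamma_*<1$ and $a\in(0,1)$,
$$\Delta((1-a)\gamma+a\gamma_*)\le(1-a)\Delta(\gamma)+a\Delta(\gamma_*)+\operatorname{ent}(a).$$
Since $\Delta$ is monotone and bounded on $(-\infty,\gamma_*]$, this is a locally uniform modulus of continuity on $(-\infty,\gamma_*)$. ∎

Translate so that all means are orthogonal to a unit vector $\omega$, and write $x=y+z\omega$. Then $z$ is an independent standard Gaussian, and $u$ depends only on $y$. Fix $D>\Delta(\gamma)$. By continuity there is $f$ with $\int fu\,d\mu>\gamma$ and $\delta(f)<D$.

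We first simplify $f$. Averaging it over $z$ preserves $\int fu\,d\mu$ and does not increase $\delta$. Indeed, the $y$-part of the gradient term does not increase, by Cauchy–Schwarz. The entropy lost is at most the $z$-part of the gradient term, by Gross's inequality on each line.

Next, approximate $\sqrt f$ in $H^1$ and almost everywhere by functions $g_j\in C_c^\infty(\omega^\perp)$, and normalize $g_j^2+1/j$ to a density $f_j$. We have $|\nabla(g_j^2+1/j)^{1/2}|\le|\nabla g_j|$, and Fatou's lemma applies to the entropy. So $\limsup_j\delta(f_j)\le\delta(f)$, while $\int f_ju\,d\mu\to\int fu\,d\mu$. We may therefore assume $f=e^{\psi(y)}$, with $\psi$ smooth and constant outside a compact set.

Use the set $B_s$ of (3), where now $J$ contains all classes. By (2), $\mu(B_s)=\Phi(-s)(1+O(s^{-2}))$. Thus $\mu(B_s)=\alpha$ for some $s=t+O(t^{-3})$, and $B_s$ is feasible by (4). Since $\sqrt{\epsilon^2-|v|^2}\le\epsilon-|v|^2/(2\epsilon)$, its expansion lies in $\{z\ge s-\epsilon-b(y)\}$, where
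$$b(y)=\max_{v\in\omega^\perp}\Big[\frac{\psi(y+v)}s-\frac{|v|^2}{2\epsilon}\Big]=\frac{\psi(y)}s+\frac{\epsilon|\nabla\psi(y)|^2}{2s^2}+O(s^{-3}).$$
Applying (2) at $s-\epsilon$ yields
$$\frac{\mu((B_s)_\epsilon)}{\Phi(-t+\epsilon)}\le\int e^\psi\Big[1+\frac\epsilon t\Big(\frac{|\nabla\psi|^2}2-\psi\Big)\Big]d\mu+O(t^{-2})=1+\frac{\epsilon\,\delta(f)}t+O(t^{-2}).$$
Let $t\to\infty$ and then $D\downarrow\Delta(\gamma)$. ∎

### C.3 Proof of Theorem 4.2: Lower Bound

This part makes no assumption on the position of the means. We use polar coordinates $x=z\omega$, with $z>0$ and $|\omega|=1$, and write
$$d\mu=e^{-V_\omega(z)}\,dz\,d\omega,\qquad N(x)=\operatorname{dist}(x,\operatorname{conv}\{\theta_1,\dots,\theta_K\}).$$

**Lemma C.2 (Radial Estimates).** *We have $\rho\asymp e^{-N^2/2}$. Uniformly in $\omega$ and $z\ge1$,*
$$V_\omega'(z)=N(z\omega)+O(1/z),\qquad V_\omega''(z)=1+O(z^{-2}),$$
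*and $z\mapsto u(z\omega)$ is Lipschitz with derivative $O(1/z)$ almost everywhere.*

*Proof.* Put $M=\max_i\omega^\top\theta_i$ and $a_i=M-\omega^\top\theta_i\ge0$. Then
$$\rho(z\omega)=(2\pi)^{-n/2}e^{-z^2/2+zM}\sum_i\pi_ie^{-|\theta_i|^2/2-za_i},$$
and the sum is bounded above and below. Also $N(z\omega)^2=z^2-2zM+O(1)$. This gives the first claim, as well as $N(z\omega)=z-M+O(1/z)$.

Since $\eta_i\le Ce^{-za_i}$, we have $\bar a:=\sum_i\eta_ia_i=O(1/z)$ and $\sum_i\eta_ia_i^2=O(z^{-2})$. The remaining claims follow from
$$V_\omega'=z-M+\bar a-\frac{n-1}z,\qquad \partial_z\eta_i=\eta_i(\bar a-a_i),$$
and the fact that $u$ is a Lipschitz function of $\eta$. ∎

The next lemma turns a regular set of small perimeter into a density of small deficit.

**Lemma C.3 (From Sets to Densities).** *Fix $C_0>0$ and $D\in\mathbb R$. Let $A=\{z\omega:z\ge\phi(\omega)\}$, where $\phi\ge1$ is Lipschitz on the unit sphere, and let $P=\int_{\partial A}\rho\,d\mathcal H^{n-1}$. Suppose that*
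$$|V_\omega'(\phi(\omega))-s|\le\frac{C_0\log s}s,\qquad|\nabla\phi|\le s^{4/5},\qquad\Big|\frac{\mu(A)}{\Phi(-s)}-1\Big|\le\frac{C_0\log s}s .$$
*If $P/\mu(A)\le s+(1+D)/s$, then there is a density $f$ with*
$$\delta(f)\le D+o(1),\qquad\int fu\,d\mu=\mathrm{LU}(A)+o(1).$$
*The errors tend to zero as $s\to\infty$, uniformly in $A$.*

*Proof.* Define
$$\tau(\omega)=V'_\omega(\phi(\omega))-s,\qquad w(\omega)=e^{-V_\omega(\phi(\omega))},\qquad W=\int w\,d\omega .$$
Let $\langle\cdot\rangle$ denote the average with respect to $w\,d\omega/W$, and put $Q=\langle|\nabla\phi|^2\rangle$. By Lemma C.2, $\phi=s+O(1)$. For $y=z-\phi(\omega)\ge-3s/4$, Taylor's theorem gives
$$e^{-V_\omega(\phi+y)}=w\exp\Big(-(s+\tau)y-\frac{y^2}2\big(1+O(s^{-2})\big)\Big).\tag{6}$$

*The perimeter.* The integral of (6) over $y\ge0$ is $w\,(1+O(s^{-4}))/\lambda(s+\tau)$. Averaging over $\omega$, and using $\tau=O(\log s/s)$,
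$$W/\mu(A)=s+1/s+\langle\tau\rangle+O(s^{-2}).$$
The area formula for a radial graph gives
$$\frac PW=\Big\langle\sqrt{1+|\nabla\phi|^2/\phi^2}\Big\rangle\ge1+\frac Q{2s^2}\big(1-O(s^{-2/5})\big).$$
Multiplying these estimates, the hypothesis on $P$ implies
$$s\langle\tau\rangle+\tfrac12Q\big(1-O(s^{-2/5})\big)\le D+O(1/s).$$
Since $s\langle\tau\rangle=O(\log s)$, it follows first that $Q=O(\log s)$, and then that
$$s\langle\tau\rangle+Q/2\le D+o(1).\tag{7}$$

*The density.* Let $g=\exp(s\max\{y,-3s/4\})$, $Z=\int g\,d\mu$ and $f=g/Z$. The function $g$ is locally Lipschitz and is constant near the origin. We have
$$\sqrt{2\pi}\,W=(1+o(1))\sqrt{2\pi}\,s\,\Phi(-s)=(1+o(1))e^{-s^2/2}.$$
The region $y\le-3s/4$ contributes at most $s^2e^{-3s^2/4}$ to the integrals of $g$ and $|g\log g|$. This is exponentially small relative to $W$.

On the remaining region, (6) gives $g\,d\mu=w(\omega)k_\omega(y)\,dy\,d\omega$, where $k_\omega(y)=\exp(-\tau y-\frac12y^2(1+O(s^{-2})))$. Integrating over $y>-3s/4$, uniformly in $\omega$,
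$$\int k_\omega\,dy=\sqrt{2\pi}\,\big(1+O(s^{-2}\log^2s)\big),\qquad\int y\,k_\omega\,dy=\sqrt{2\pi}\,\big(-\tau+O(s^{-2})\big),$$
$$\int\frac{s^2}{(\phi+y)^2}\,k_\omega\,dy=\sqrt{2\pi}\,\big(1+O(1/s)\big).$$
Hence $\log Z=-s^2/2+o(1)$, and
$$\int f\log f\,d\mu=\frac{s^2}2-s\langle\tau\rangle+o(1).$$
On $y>-3s/4$ we have $|\nabla\log f|^2=s^2+s^2|\nabla\phi|^2/(\phi+y)^2$, and elsewhere the gradient vanishes. Therefore
$$2\int|\nabla\sqrt f|^2d\mu\le\frac{s^2}2+\frac Q2\big(1+O(1/s)\big).$$
Subtracting, and using (7) with $Q=O(\log s)$, gives $\delta(f)\le D+o(1)$.

*The constraint.* By Lemma C.2, $u((\phi+y)\omega)=u(\phi\omega)+O(|y|/s)$ for $y\ge-3s/4$. Under both $f\mu$ and $\mu(\cdot\mid A)$, the mean of $|y|$ is bounded, and the law of $\omega$ is within $o(1)$ of $w\,d\omega/W$ in total variation. So both averages of $u$ equal $\langle u(\phi(\omega)\omega)\rangle+o(1)$. ∎

We now prove the lower bound. Let $E$ be feasible. We may assume
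$$\mu(E_\epsilon)\le\big(1+\epsilon\Delta(\gamma)/t\big)\Phi(-t+\epsilon),\tag{8}$$
since otherwise $E$ already satisfies the claim. Put $\xi=(n+2)\log t/t$ and $r_0=t^{-1/2}$, and let $t$ be large.

**Step 1: Trapping the set between two nearby surfaces.** Let $x\in E$. Move from $x$ toward the convex hull of the means by distance $\min\{\epsilon-1/t,N(x)\}$. The ball of radius $1/t$ around the resulting point lies in $E_\epsilon$, and $N\le(N(x)-\epsilon)_++2/t$ on it. By Lemma C.2 and (8),
$$c\,t^{-n}\exp\Big(-\tfrac12\big((N(x)-\epsilon)_++2/t\big)^2\Big)\le e^{-(t-\epsilon)^2/2}.$$
Thus $N\ge t-\xi$ on $E$.

Let $F=\{N\ge t+\xi\}$ and $S=\overline E\cup F$, so that
$$\{N\ge t+\xi\}\subseteq S\subseteq\{N\ge t-\xi\}.\tag{9}$$
Since $N(x)\le|x-\theta_i|$ for every $i$, the tail of the chi distribution gives $\mu(N\ge b)=O(b^{n-1}\Phi(-b))$. Taking $b=t-\epsilon+\xi$ shows that $\mu(F_\epsilon)=O(t^{-3})\Phi(-t+\epsilon)$.

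Define $G=\operatorname{dist}(\cdot,S)$, $A_r=\{G\le r\}$ and $m(r)=\mu(A_r)$. Positive level sets of $G$ are null, because $|\nabla G|=1$ almost everywhere off $S$. Also $\{G<\epsilon\}\subseteq E_\epsilon\cup F_\epsilon$. Hence
$$m(\epsilon)\le\mu(E_\epsilon)+O(t^{-3})\Phi(-t+\epsilon).\tag{10}$$

**Step 2: The expansions inherit the constraint.** For $0\le r\le r'\le\epsilon$, the shift $z\omega\mapsto(z-r'+r)\omega$ maps $A_r$ injectively into $A_{r'}$. On $A_r$ we have $N\ge t-r-\xi$. By Lemma C.2 and (2), the shift multiplies the polar density $e^{-V_\omega}$ at each point of $A_r$ by at least
$$e^{-C(r'-r)\xi}\,\frac{\Phi(-t+r')}{\Phi(-t+r)}.$$
Apply this from $0$ to $r$, using $m(0)\ge\alpha$, and from $r$ to $\epsilon$, using (8) and (10). We obtain
$$e^{-Cr\xi}\le\frac{m(r)}{\Phi(-t+r)}\le1+O(\xi).\tag{11}$$
The shift changes $u$ by $O(1/t)$. Shifting only $E$ therefore gives $\int_{A_r}u\,d\mu\ge(\gamma-O(\xi))\Phi(-t+r)$. Together with (11), this yields
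$$\mathrm{LU}(A_r)\ge\gamma-O(\xi)\qquad(0\le r\le\epsilon).\tag{12}$$

**Step 3: The expansions are radial graphs.** Let $\Omega=\{r_0/2<G<2\epsilon\}$. The function $N$ is $1$-Lipschitz and increases at unit speed along outward normal rays of the convex hull. So (9) gives
$$|G+N-t|\le\xi\quad\text{on }\Omega.\tag{13}$$
Let $x=z\omega\in\Omega$, and let $x+G(x)e$ be a nearest point of $S$, where $|e|=1$. Along the segment between these points, $\nabla N=\omega+O(1/t)$. By (9) and (13),
$$G(x)\big(e^\top\omega+O(1/t)\big)=N(x+G(x)e)-N(x)\ge G(x)-2\xi .$$
Hence $|e-\omega|=O(\sqrt{\xi/r_0})$. Wherever $G$ is differentiable, $\nabla G=-e$. So almost everywhere on $\Omega$, in polar coordinates,
$$\partial_zG\le-\tfrac12,\qquad|\nabla_\omega G|=O\big(t\sqrt{\xi/r_0}\big)=O\big(t^{3/4}\sqrt{\log t}\big).$$
Since $G$ is Lipschitz and $\Omega$ is open, the corresponding bounds on increments hold locally everywhere in $\Omega$.

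Along each ray, $G$ starts above $2\epsilon$, eventually vanishes, and strictly decreases while the ray is in $\Omega$. It therefore takes each value $r\in[r_0,\epsilon]$ at exactly one radius $\phi_r(\omega)$. Thus $A_r=\{z\ge\phi_r(\omega)\}$, and the bounds on increments show that $\phi_r$ is Lipschitz with constant $O(t^{3/4}\sqrt{\log t})$.

By (13) and Lemma C.2, $V'_\omega(\phi_r(\omega))=t-r+O(\xi)$. Together with (11), this verifies the three regularity hypotheses of Lemma C.3 for $A_r$ with $s=t-r$, uniformly in $r\in[r_0,\epsilon]$.

**Step 4: Integration.** By the coarea formula, $m$ is absolutely continuous on $[r_0,\epsilon]$, and $m'(r)=\int_{\partial A_r}\rho\,d\mathcal H^{n-1}$ almost everywhere. Fix $D<\Delta(\gamma)$. By (12) and the continuity of $\Delta$, the density in the conclusion of Lemma C.3 cannot exist for large $t$. Therefore, for almost every $r\in[r_0,\epsilon]$,
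$$\frac{m'(r)}{m(r)}>t-r+\frac{1+D}{t-r}=\lambda(t-r)+\frac Dt+O(t^{-2}).$$
Integrating, and using (11) at $r_0$,
$$\log\frac{m(\epsilon)}{\Phi(-t+\epsilon)}\ge-Cr_0\xi+\frac{(\epsilon-r_0)D}t-O(t^{-2})=\frac{\epsilon D+o(1)}t .$$
All estimates are uniform in $E$. Applying (10), and letting $t\to\infty$ and then $D\uparrow\Delta(\gamma)$, proves the lower bound.

Finally, for arbitrary means, this lower bound at $\gamma=0$ and the Euclidean case of (5) give $1\le h_\gamma/h_0\le1+O(1/t)$. ∎

### C.4 Proof of Proposition 4.3

By Lemma C.1, $\delta(f)+\log K\ge-\sum_iw_i\log w_i\ge0$. If $\int fu\,d\mu\ge\gamma$, then (1) gives $w_i\le1-\gamma/2$ for every $i$. When $\max_iw_i\ge1/2$, the entropy of $w$ is at least $\operatorname{ent}(\max_iw_i)\ge\operatorname{ent}(\gamma/2)$. Otherwise it is at least $\log2\ge\operatorname{ent}(\gamma/2)$.

For the converse, choose $\omega$ and order the classes so that $\omega^\top\theta_1>\dots>\omega^\top\theta_K$. Let $f_L\propto e^{L\omega^\top x}$. Then
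$$f_L\mu=\sum_iw_i\,\mathcal N(\theta_i+L\omega,I),\qquad w_i\propto e^{L\omega^\top\theta_i}.$$
As $L\to\infty$, the equality case of Lemma C.1 gives $\delta(f_L)+\log K=(1+o(1))\operatorname{ent}(w_2)\to0$. This proves $\Delta(0)=-\log K$. By (1),
$$\int f_Lu\,d\mu\ge2\int_{\{\eta_1\ge\eta_2\}}f_L\eta_2\,d\mu=(2-o(1))\,w_2 .$$
Thus $f_L$ meets the constraint for a choice of $L$ with $w_2=(1+o(1))\gamma/2$ as $\gamma\to0$. This proves the asymptotic equality. ∎

### C.5 Proof of Proposition 5.1 and Theorem 5.2

**Proof of Proposition 5.1.** Every $g\in L^2(\mu)$ satisfies
$$\sum_j\Big(\int g\,(\mathbf 1_{H_j}-b)\,d\mu\Big)^2\le\Lambda\int g^2d\mu .$$
Apply this to $\mathbf 1_U$ and $(u-\gamma)\mathbf 1_U$, whose squared norms sum to at most $5$. For some $j$, both integrals have absolute value at most $\zeta$. The set $E=U\cap H_j$ then has $\mu(E)\ge b\beta-\zeta$ and
$$\int_E(u-\gamma)\,d\mu\ge b\beta\,(\mathrm{LU}(U)-\gamma)-\zeta\ge0 .$$
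Its expansion lies in $(H_j)_\epsilon$. ∎

**Proof of Theorem 5.2.** The distribution of $u$ has support $[0,1]$. It has no atoms, because each difference $\eta_i-\eta_j$ with $i\ne j$ is real analytic and nonconstant, by linear independence of exponentials. So $\tau\mapsto\mathrm{LU}(\{u>\tau\})$ increases continuously and strictly from $\bar u=\int u\,d\nu$ to $1$.

If $\gamma>\bar u$, choose $\tau<\gamma$ with $\mathrm{LU}(\{u>\tau\})=\gamma$, and set $g=(u-\tau)_+/(\gamma-\tau)$. Otherwise set $\tau=0$ and $g=1$. In both cases,
$$\mathrm{LU}(E)\ge\gamma\quad\Longrightarrow\quad\mu(E)\le\int_Eg\,d\mu ,\tag{14}$$
and the same holds for $\nu$. Since $\int g\,d\nu=\nu(u>\tau)$, both of these quantities equal $\beta_\gamma$.

*Lower bound.* Write $x=\mathbf O_ny+z$, with $z$ orthogonal to the range of $\mathbf O_n$. Then $y\sim\nu$, the vector $z$ is an independent standard Gaussian, and $u$ depends only on $y$. For a feasible $E$, let $v(y)$ be the Gaussian measure of its section at $y$. Fix a large radius $L$. By (14),
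$$\sup_{|y|\le L}v(y)\ge a_L:=\frac{\alpha-\|g\|_\infty\,\nu(|y|>L)}{\beta_\gamma}.$$
Moving $y$ within this ball costs at most $2L\|\mathbf O_n\|_{2\to p}$ in $\ell_p$. Put $\epsilon_n=\epsilon-2L\|\mathbf O_n\|_{2\to p}$, which is positive for large $n$. Since $\|\cdot\|_p\le|\cdot|$, each section of $E_\epsilon$ over the ball contains the Euclidean $\epsilon_n$-expansion of every section of $E$ over the ball. Gaussian isoperimetry gives
$$\mu(E_\epsilon)\ge\nu(|y|\le L)\,R_{\epsilon_n}(a_L).$$
Let $n\to\infty$ and then $L\to\infty$.

*Upper bound.* Take $\tau'$ slightly larger than $\tau$, and let $U=\{u>\tau'\}$. Then $\mathrm{LU}(U)>\gamma$ and $\beta=\mu(U)>\alpha$. Fix $b\in(\alpha/\beta,1)$, and let $H_j=\{x:x_j\le\Phi^{-1}(b)\}$ for $j\le n$.

Under each mixture component these events are independent. Under component $i$, the probability of $H_j$ differs from $b$ by at most $|(\mathbf O_n\theta_i)_j|$. Splitting second moments into variance and squared mean gives $\Lambda\le\frac14+\max_i|\theta_i|^2$, so $\zeta\to0$ as $n\to\infty$. For large $n$, Proposition 5.1 yields
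$$h_\gamma(\alpha)\le\Phi\Big(\Phi^{-1}(b)+\epsilon+\max_i\|\mathbf O_n\theta_i\|_\infty\Big)\longrightarrow R_\epsilon(b).$$
Now let $b\downarrow\alpha/\beta$ and $\tau'\downarrow\tau$. This argument uses the labels only through the distribution of $u$, so it also proves the last claim of the theorem. ∎
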